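# A short hardness proof for optimal yaw control of wind farms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yawing a wind turbine deflects its wake and changes the yield of the turbines behind it. The wind farm yaw problem asks for the best choice of yaw angles from finite sets, where the yield is given by a black-box simulation function. Bestehorn et al. state that, with this function as part of the input, the problem is strongly $\mathcal{NP}$-hard and has no polynomial-time approximation within any positive factor unless $\mathcal P=\mathcal{NP}$. We prove both statements in a few lines by a single reduction from satisfiability. It uses two rows of turbines, two yaw angles, and objective values $0$ and $1$. An independent second reduction gives both statements for four yaw angles when each turbine is influenced by at most two adjacent turbines, provided that contributions may be negative and may vary with position. As in the original result, the simulation functions are not derived from a physical wake model.

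**Keywords.** Wind farm, yaw-based control, computational complexity, inapproximability.

## 1 Introduction

A wind turbine leaves behind a region of slower air, its wake, in which other turbines produce less power. Turning the rotor slightly out of the wind moves the wake sideways, so a loss at one turbine can be outweighed by gains further downstream. The yaw angles of a farm should therefore be chosen jointly. If every turbine has finitely many admissible angles, this choice is the *wind farm yaw problem* (WFYP) of Bestehorn et al. (2024, 2025). They solve it by integer programming and justify that approach by a hardness result, for which we give a much shorter proof.

### 1.1 Related work

The closest work is Appendix A of Bestehorn et al. (2024). All numbering and all comparisons below refer to this discussion version; we have not compared the appendix of the journal version, Bestehorn et al. (2025). Their Theorem A.3 reduces from the Hamiltonian circuit problem. A graph on $n$ vertices becomes a triangular farm of $\binom{n+1}{2}+1$ turbines with $n$ yaw angles each. An objective with five cases copies angles from row to row and checks that they form a circuit. Their Corollary A.4 then changes the objective values to obtain inapproximability.[^1] We are not aware of another proof.

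The tools we use are classical. Satisfiability is $\mathcal{NP}$-complete by Cook (1971), and taking the truth value of a formula as an objective function is folklore. The use of a gap in the optimal value to exclude approximation goes back at least to Sahni and Gonzalez (1976). Lower bounds on the number of queries to a black box are a related but different subject, see Droste et al. (2006). Our second reduction follows the standard method of checking a certificate by local rules on a grid, see, e.g., Savelsbergh and van Emde Boas (1984) on bounded tiling. It shares the copying of angles between neighbors with Bestehorn et al. (2024).

[^1]: The displayed equivalence in that proof divides by a parameter $\delta$ but omits $\delta$ from one denominator. With $\delta$ restored, the resulting bound on $\alpha$ tends to $1$ instead of being $0$, so the step does not give the stated contradiction. The corollary itself is true. It follows from our Appendix A, and also from their unmodified instances, whose optimal value is either $n$ or at most $1$.

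### 1.2 Contributions and limitations

The WFYP allows the output of one turbine to depend on a whole row of turbines in front of it, and the original reduction uses this freedom. Our observation is that a single turbine can then check the entire certificate. This removes the copying of angles, the triangular indexing and the penalty terms. The optimal value becomes $0$ or $1$, so inapproximability needs neither a second construction nor an estimate. The only external result we use is the $\mathcal{NP}$-completeness of satisfiability.

The hard instances keep the structural features of the original ones: the turbines lie on a grid, share one set of angles, and are influenced only by the preceding row. In addition, two angles and two rows suffice, and no contribution is negative. Separately, we show that the hardness does not require any turbine with a complicated response, since constant-size tables on neighboring turbines suffice if negative contributions are allowed.

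#### 1.2.1 Assumptions

As in Bestehorn et al. (2024), the wind scenario is fixed and the simulation function is part of the instance. Like theirs, our reductions supply this function by a finite description that can be evaluated in polynomial time. Hence, the results also apply to algorithms that may only query the function. Neither their result nor ours establishes hardness for a particular physical wake model.

### 1.3 Paper outline

Section 2 defines the problem and states the results, and Sect. 3 concludes. The complete proof of the main result is in Appendix A. Appendix B treats local interactions and is not needed for the main result.

## 2 The wind farm yaw problem

### 2.1 Notation and problem formulation

Write $[n]:=\{1,\dots,n\}$. An instance consists of a finite set $T$ of turbines, their layout, a finite set $\Gamma_i$ of yaw angles for each $i\in T$, and simulation functions $f_{\omega,i,j}$. The binary variable $x_{i,j}$ indicates that turbine $i$ uses its $j$-th angle. The WFYP is

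$$
\max_x\ f^\Sigma_\omega(x):=\sum_{i\in T}\sum_{j=1}^{|\Gamma_i|} f_{\omega,i,j}(x)\,x_{i,j}
\quad\text{s.t.}\quad \sum_{j=1}^{|\Gamma_i|}x_{i,j}=1\ \ (i\in T),\qquad x_{i,j}\in\{0,1\}. \tag{1}
$$

A feasible $x$ is called a *yaw configuration*. The value $f_{\omega,i,j}(x)$ represents the power of turbine $i$ minus load terms with weights $\omega$, so it may have either sign.

To specify an instance, we give one function $f_i$ per turbine, called its *contribution*, and set $f_{\omega,i,j}:=f_i$ for all $j$. By the constraints in Eq. (1), every yaw configuration then satisfies

$$
f^\Sigma_\omega(x)=\sum_{i\in T}f_i(x). \tag{2}
$$

*Strong* $\mathcal{NP}$-hardness means $\mathcal{NP}$-hardness on instances whose numbers, including all values of the contributions, are integers bounded in absolute value by a polynomial in the input length, cf. Garey and Johnson (1979). For $0<\alpha\le1$, an *$\alpha$-approximation algorithm* returns a yaw configuration whose value is at least $\alpha$ times the optimal value whenever the latter is positive. Asking for no guarantee on other instances only strengthens the results below.

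### 2.2 Hardness of the problem

Our main result contains Proposition 2.1 of Bestehorn et al. (2024).

**Proposition 2.1** (Theorem A.3 and Corollary A.4 in Appendix A)**.** *The WFYP, with the simulation function as part of the input, is strongly $\mathcal{NP}$-hard. Unless $\mathcal P=\mathcal{NP}$, it has no polynomial-time $\alpha$-approximation algorithm for any $0<\alpha\le1$. Both statements hold for farms with two rows, two yaw angles and contributions in $\{0,1\}$.*

The reduction can be seen on a small case.

**Example 2.2** (A farm with four turbines)**.** Place turbines $1$, $2$ and $3$ in front of turbine $4$. For $i\le3$, let $z_i$ be true if turbine $i$ is set to $15^\circ$ and false if it is set to $0^\circ$. The front turbines contribute nothing. Turbine $4$ contributes $1$ if
$$(z_1\vee z_2)\wedge(\neg z_1\vee z_3)\wedge(\neg z_2\vee\neg z_3)$$
holds, and $0$ otherwise. The optimal settings of the front row are $(15^\circ,0^\circ,15^\circ)$ and $(0^\circ,15^\circ,0^\circ)$, which are exactly the satisfying assignments.

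Wakes have limited reach in practice, so it is natural to ask what happens if each turbine is influenced only by its neighbors.

**Proposition 2.3** (Theorem B.1 in Appendix B)**.** *Both hardness statements also hold for rectangular grids with four yaw angles in which each contribution depends only on the turbine itself and on at most two adjacent upstream turbines. Here, the contributions are given by explicit tables with entries in $\{-1,0,1\}$, which may differ between turbines.*

## 3 Concluding remarks

The strong $\mathcal{NP}$-hardness and the inapproximability of the WFYP both follow from letting one turbine evaluate a Boolean formula. The brevity of this argument reflects how much freedom a black-box objective leaves. Restricting that freedom to position-dependent tables on neighboring turbines does not remove the hardness. If the tables are also nonnegative, strong $\mathcal{NP}$-hardness remains, but a constant-factor approximation exists, see Remark B.2. The complexity for a fixed physical wake model is not settled by these results.

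## Appendix A: Complexity for a black-box objective

We reduce from the following problem, which is $\mathcal{NP}$-complete, see Cook (1971) and Garey and Johnson (1979, problem LO1).

**Definition A.1** (Satisfiability (SAT))**.** Given a Boolean formula $\varphi=C_1\wedge\dots\wedge C_m$ in conjunctive normal form in $n$ variables, with $m,n\ge1$, is there a $z\in\{0,1\}^n$ with $\varphi(z)=1$?

**Definition A.2** (Decision version of the WFYP)**.** Given a WFYP instance and a number $F$, is there a yaw configuration $x$ with $f^\Sigma_\omega(x)\ge F$?

**Theorem A.3.** *The WFYP is strongly $\mathcal{NP}$-hard, even for two rows, two yaw angles and contributions in $\{0,1\}$.*

*Proof.* Let $\varphi$ be a SAT instance in $n$ variables. Put turbines $1,\dots,n$ side by side in one row of a grid, and turbine $n+1$ in the next row downstream. Give each turbine the same two yaw angles, and set

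$$
f_1:=\dots:=f_n:=0,\qquad f_{n+1}(x):=\varphi(x_{1,1},\dots,x_{n,1}),\qquad F:=1 .
$$

This instance can be written down and its objective evaluated in polynomial time. The contributions and $F$ lie in $\{0,1\}$, and the grid coordinates are at most $n+1$.

By Eq. (2), a yaw configuration $x$ has value $\varphi(x_{1,1},\dots,x_{n,1})$. Every $z\in\{0,1\}^n$ occurs as this argument: take $x_{i,1}=z_i$ and $x_{i,2}=1-z_i$ for $i\in[n]$, and either angle for turbine $n+1$. Hence, the optimal value is $1$ if $\varphi$ is satisfiable and $0$ otherwise. □

**Corollary A.4.** *Unless $\mathcal P=\mathcal{NP}$, the WFYP has no polynomial-time $\alpha$-approximation algorithm for any $0<\alpha\le1$, even under the restrictions of Theorem A.3.*

*Proof.* Run such an algorithm on the instance above and evaluate its output. The value is at least $\alpha>0$ if $\varphi$ is satisfiable, and $0$ otherwise. This decides SAT in polynomial time. □

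**Remark A.5** (Positive contributions)**.** The argument does not depend on an optimal value of zero. Fix $\alpha$ and an integer $K\ge1/\alpha$, and replace each $f_i$ by $1+K(n+1)f_i$. All contributions are now positive, polynomially bounded integers. A configuration has value $(n+1)(1+K)$ if it encodes a satisfying assignment, and $n+1$ otherwise. Since $\alpha(1+K)>1$, an $\alpha$-approximation algorithm still finds a satisfying assignment whenever one exists.

## Appendix B: Complexity for local interactions

We now distribute the evaluation of $\varphi$ over the farm, with one turbine for each pair of a variable and a clause.

**Theorem B.1.** *Consider rectangular grids with four yaw angles, in which each contribution is given by its own table with entries in $\{-1,0,1\}$ and depends only on the turbine itself and on at most two adjacent upstream turbines. On these instances, the WFYP is strongly $\mathcal{NP}$-hard and, unless $\mathcal P=\mathcal{NP}$, has no polynomial-time $\alpha$-approximation algorithm for any $0<\alpha\le1$.*

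*Proof.* Let $\varphi=C_1\wedge\dots\wedge C_m$ be a SAT instance in $n$ variables. Place a turbine at each point $(p,q)\in[n]\times[m]$ and let the wind blow in direction $(1,1)$. Then the neighbors $(p-1,q)$ and $(p,q-1)$, where present, are upstream of $(p,q)$.

Label the four angles by the pairs in $\{0,1\}^2$. Write $(v_{p,q},s_{p,q})$ for the label chosen at $(p,q)$, and put $s_{0,q}:=0$. Call turbine $(p,q)$ *faulty* if it violates at least one of the following rules:

1. If $q>1$, then $v_{p,q}=v_{p,q-1}$.
2. We have $s_{p,q}=1$ if and only if $s_{p-1,q}=1$ or setting the $p$-th variable to $v_{p,q}$ makes a literal of $C_q$ true.
3. If $p=n$, then $s_{p,q}=1$.

A turbine contributes $-1$ if it is faulty and $0$ otherwise, and turbine $(1,1)$ receives an additional $1$. Each contribution is a table with at most $4^3$ entries in $\{-1,0,1\}$, so the construction takes polynomial time. The objective value is $1$ minus the number of faulty turbines.

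Rule 1 holds everywhere exactly when there is a $z\in\{0,1\}^n$ with $v_{p,q}=z_p$ for all $p$ and $q$. Given this, induction on $p$ shows that rule 2 holds everywhere exactly when each $s_{p,q}$ indicates whether one of $z_1,\dots,z_p$ makes a literal of $C_q$ true. Rule 3 then holds everywhere exactly when $z$ satisfies every clause. Thus, a configuration without faulty turbines exists if and only if $\varphi$ is satisfiable.

The optimal value is therefore $1$ if $\varphi$ is satisfiable and at most $0$ otherwise. Taking $F:=1$ gives strong $\mathcal{NP}$-hardness. An $\alpha$-approximation algorithm would return a configuration of positive value exactly when $\varphi$ is satisfiable, and so would decide SAT. □

**Remark B.2** (Nonnegative local contributions)**.** Adding $1$ to every contribution and $nm$ to $F$ shows that strong $\mathcal{NP}$-hardness persists for nonnegative tables. Inapproximability within every factor does not persist, by the standard method of conditional expectations.

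Indeed, fix $d$ and $k$. Suppose that every turbine has at most $k$ angles and that each $f_i\ge0$ is a table on the angles of at most $d$ specified turbines. If all angles are chosen independently and uniformly at random, then $f_i$ attains its maximum with probability at least $k^{-d}$. The expected objective value is therefore at least $k^{-d}\sum_i\max f_i$, which is at least $k^{-d}$ times the optimal value. Now fix the angles one at a time, always maximizing the conditional expectation, which can be computed from the tables. This expectation never decreases, so the procedure is a polynomial-time $k^{-d}$-approximation algorithm.
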